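\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exact Error Analysis without Ground Truth for Physics-Informed $T_2$ and Multi-Parametric Quantification in Magnetic Resonance Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Physics-informed neural networks (PINN) and other methods of quantitative magnetic resonance imaging are hard to validate in vivo, because the true tissue parameters are unknown. We prove that their real error can be measured from the scan itself, and that for an analytic Bloch model with $k$ unknown parameters, $k+1$ echoes are necessary and sufficient. For every estimator that is analytic and exact on noiseless signals, we construct a function of the measured echoes whose mean equals the mean absolute relative error. The same function works for all tissue values and all isotropic noise laws within a fixed radius, and the construction covers magnitude data. Under Gaussian or Rician noise whose unknown level varies from pixel to pixel, it gives the real error over $N$ pixels to relative accuracy $O(N^{-1/2})$, up to a term exponentially small in the squared signal-to-noise ratio. For three-echo $T_2$ mapping we also obtain a closed form: the least square loss vanishes at a complex $T_2$, whose real part is unbiased and whose imaginary part has the same mean square as the real error. For arbitrary pixel-wise estimators at any signal-to-noise ratio, the real error remains estimable, at the optimal worst-case rate $\log\log N/\log N$. With only $k$ echoes, two populations can have identically distributed data and errors that differ by any prescribed factor.
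\end{abstract}

\section{Introduction}
Quantitative magnetic resonance imaging (qMRI) converts a few weighted images into maps of tissue parameters. In cardiac $T_2$ mapping, as few as three echoes are fitted to the Bloch equation at each pixel, by least squares, by a network trained on synthetic signals \cite{guo}, or by a physics-informed neural network (PINN) \cite{raissi,zhang}. Choosing among these methods requires their errors on patients, for whom no true map exists.

Zhang et al.\ \cite{zhang} proposed to infer this error from the residuals of the fit. They gave an upper bound on $|\hat T_2-T_2|/T_2$ for a PINN, and observed that half of the bound is statistically close to the real error. Their bound does not contain $T_2$ explicitly, but it does contain the realized noise and the noiseless signal. The factor one half is empirical, and models with several unknown tissue parameters were left open. Their work raises the question studied here: \emph{is there a function of the measured echoes alone that equals the real error on average?}

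Earlier approaches to evaluation without ground truth fall into three types.
1) Unbiased risk estimation \cite{stein} gives the squared error of an estimated signal. It has been extended to squared magnitude images with known noise level \cite{cure}, and to linear models with unknown spherically symmetric noise and a residual vector \cite{fw}. A related loss trains denoisers without the noise level \cite{unsure}. These results do not give the error of a nonlinear parameter, or an absolute error.
2) Regression without truth \cite{hoppin,liu} ranks several methods, assuming that each is linearly related to the truth and that the truth has a parametric distribution.
3) Deconvolution with unknown noise \cite{gll} recovers the distribution of the signal when the noise is independent of it and has a common law. If the noise level may vary with the signal, one faces a Gaussian location-scale mixture, which is identifiable only under restrictions \cite{teicher,nguyen}.
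For PINN specifically, generalization bounds \cite{mishra} and debiased parameter inference \cite{atchade} improve as the number of observations of one solution grows. In qMRI that number is small and fixed, and each new pixel brings new unknowns.

Here, we answer the question for analytic models with any number $k$ of parameters. With $k+1$ echoes, the real error satisfies an exact identity that involves neither the tissue nor the noise level (Theorem \ref{main}). This yields a root-$N$ measurement of the error over $N$ pixels (Corollary \ref{cor}). With $k$ echoes, the error cannot be determined to within any constant factor (Theorem \ref{nec}). We then give a closed form for three echoes (Theorem \ref{three}) and the optimal rate for arbitrary estimators (Theorem \ref{any}).

The main idea is to prescribe the unknown error as the values of a wave on the set of noiseless signals, and to use the initial state of that wave as the statistic. The tools are classical: \'Asgeirsson's mean value theorem and Hadamard's progressing waves \cite[Ch.~VI]{ch}, and Jacobi's construction of harmonic functions \cite{bw}. The use of imaginary perturbations to remove bias goes back to Stefanski \cite{stef}, for functions of a normal mean.

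\section{Proposed Method}
This section fixes the signal model and the estimators, and then proves the error identity. Throughout, $C,c>0$ denote constants that may change from line to line.

\subsection{Bloch equation}
Let $\theta$ be the unknown parameters of a pixel, ranging over a closed bounded box $\Theta\subset\R^k$ with nonempty interior. Let $F(\theta)\in\R^S$, $S\ge2$, be the solution of the Bloch equation at the $S$ echo times. For transverse relaxation, $dM_\perp/dt+M_\perp/T_2=0$ gives
\begin{equation}\label{t2}
\theta=(M_0,T_2),\qquad F_s(\theta)=M_0e^{-t_s/T_2},\qquad M_0,T_2>0 .
\end{equation}
In general we assume that \emph{$F$ is real analytic near $\Theta$, and is injective with Jacobian of rank $k$ on $\Theta$}. The quantity to be mapped is a function $h(\theta)>0$, analytic near $\Theta$, whose gradient does not vanish. The main example is $h=T_2$.

The sampled data are
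\begin{equation}
Y=\Pi\big(F(\theta)+\zeta\big),\qquad \zeta\in\R^n .
\end{equation}
For \emph{real data}, $n=S$ and $\Pi$ is the identity. For \emph{magnitude data}, $\R^n=\mathbb C^S$, $\Pi(x)=(|x_1|,\dots,|x_S|)$, and we assume $F_s>0$. The noise is \emph{isotropic}: $\zeta=|\zeta|\omega$, with $\omega$ uniform on the unit sphere of $\R^n$ and independent of $|\zeta|$. Gaussian noise $N(0,\sigma^2I_n)$ is isotropic and produces Rician magnitudes. Unknown phases of the echoes would not change the law of magnitude data.

For a function $V(y)$ we have $\nabla^2(V\circ\Pi)=(\D V)\circ\Pi$, where
\begin{equation}
\D=\sum_s\partial_{y_s}^2\quad\text{(real data)},\qquad
\D=\sum_s\big(\partial_{y_s}^2+y_s^{-1}\partial_{y_s}\big)\quad\text{(magnitude data)} .
\end{equation}

\subsection{PINN and other estimators}
A pixel-wise estimator is a measurable map $g:\R^S\to[0,T_{\max}]$. As in \cite{zhang}, its \emph{real error} is
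\begin{equation}
e(Y,\theta)=|g(Y)-h(\theta)|/h(\theta).
\end{equation}
We call $g$ \emph{regular} if it is analytic near $F(\Theta)$ and $g(F(\theta))=h(\theta)$ on $\Theta$. By the implicit function theorem, least squares over a small neighborhood of $\Theta$ is regular. Section \ref{pinn} shows that the three-echo PINN of \cite{zhang} is regular in the limit of exact optimization over all smooth curves. A network produced by finite training need not be regular; it is covered by Corollary \ref{cor}(ii) and Theorem \ref{any}.

\subsection{Theoretical analysis}
\begin{definition}[Exact proxy]
A bounded measurable function $U(y)$ is an \emph{exact proxy} of a loss $\ell(y,\theta)$, with radius $r_0>0$, if
\begin{equation}\label{proxy}
\E\,U(Y)=\E\,\ell(Y,\theta)
\end{equation}
for every $\theta\in\Theta$ and every isotropic noise with $|\zeta|\le r_0$.
\end{definition}

\begin{definition}[Profile]
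The \emph{profile} of $\ell$ is $b(\theta,r)=\E\,\ell(\Pi(F(\theta)+r\omega),\theta)$ for $r\ge0$. It is \emph{analytic} if $b=\sum_{j\ge0}b_j(\theta)r^j$ for small $r\geq 0$, uniformly in $\theta$, where the $b_j$ are holomorphic and satisfy $|b_j|\le C^{j+1}$ on a common complex neighborhood of $\Theta$.
\end{definition}

A loss that is analytic near $\{(F(\theta),\theta):\theta\in\Theta\}$ clearly has an analytic profile. The absolute error is not smooth, but its profile is analytic as well. Put
\[
\gamma_j=\E|\omega_1|^j\ge c\,2^{-j},\qquad L_g(\theta)=|\nabla g(F(\theta))|/h(\theta).
\]

\begin{Lemma}[Profile of the real error]\label{profile}
Let $g$ be regular and let $p\ge1$ be an integer. Then $e^p$ has an analytic profile, with $b_j=0$ for $j<p$ and $b_p=\gamma_pL_g^p>0$.
\end{Lemma}

\begin{proof}
We have $L_g>0$ because $DF^{\top}\nabla g=\nabla h\ne0$. The function
\[
f(\theta,r,\omega)=\frac{g(\Pi(F(\theta)+r\omega))-h(\theta)}{r\,h(\theta)}
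\]
extends analytically across $r=0$, where it is a linear form in $\omega$ of norm $L_g(\theta)$. Fix $\theta_0\in\Theta$. After a rotation, write $\omega=(\sin\alpha,\omega'\cos\alpha)$ with $|\alpha|\le\pi/2$ and $\omega'\in\mathbb S^{n-2}$, so that $f(\theta_0,0,\omega)=L_g(\theta_0)\sin\alpha$.

For $(\theta,r)$ near $(\theta_0,0)$, the implicit function theorem and compactness show that $f$ has exactly one zero $\alpha_0(\theta,r,\omega')$ in $\alpha$, and that $\alpha_0$ is analytic. Hence
\[
\E|f|^p=c_n\int_{\mathbb S^{n-2}}\Big(\int_{\alpha_0}^{\pi/2}f^p\cos^{n-2}\!\alpha\,d\alpha+\int_{-\pi/2}^{\alpha_0}(-f)^p\cos^{n-2}\!\alpha\,d\alpha\Big)d\omega'
\]
is analytic near $(\theta_0,0)$. Since $b=r^p\,\E|f|^p$ and $\Theta$ is compact, the claim follows.
\end{proof}

The next lemma is a case of \'Asgeirsson's theorem. The variable $\tau$ is an auxiliary time, unrelated to the echo times.

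\begin{Lemma}[Mean values of a wave]\label{asg}
Let $w(x,\tau)$ be continuous and satisfy $w_{\tau\tau}=\nabla^2w$ in the sense of distributions near $\{|x-\mu|\le r,\ |\tau|\le r\}$. Then $\E\,w(\mu+r\omega,0)=\E\,w(\mu,r\omega_1)$.
\end{Lemma}

\begin{proof}
By mollification we may assume that $w$ is smooth. By finite propagation speed, both sides depend only on the initial data on $|x-\mu|\le r$, so we may take these data compactly supported. Then $w$ is a superposition of the waves $e^{i\xi\cdot x}\cos(\tau|\xi|)$ and $e^{i\xi\cdot x}\sin(\tau|\xi|)/|\xi|$. For the second kind, both sides vanish. For the first kind, they agree because $\E e^{ir\xi\cdot\omega}=\E\cos(r|\xi|\omega_1)$.
\end{proof}

\begin{definition}[Residual coordinates]\label{coord}
Let $S\ge k+1$. Since $\Theta$ is contractible, there are continuous vector fields $E_1,\dots,E_{S-k-1}$ that, together with the columns of $DF$, are linearly independent on $\Theta$. By approximation we take them polynomial. Put $u=(\theta,u')$ and $\tilde F(u)=F(\theta)+\sum_ju_j'E_j(\theta)$, and let $\mathbf n(u)$ be an analytic unit normal of this hypersurface. The \emph{residual coordinates} $(u,d)$ of $y$ are given by
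\[
y=\tilde F(u)+d\,\mathbf n(u).
\]
\end{definition}

This map is injective with invertible differential on the compact set $\Theta\times\{0\}$, so it gives analytic coordinates near $F(\Theta)$. When $S=k+1$, $u$ is the least square fit and $d$ is its signed residual. The $d$-lines have unit speed and are orthogonal to the level sets of $d$. Therefore $|\nabla d|=1$, and for both data types
\begin{equation}\label{split}
\D=\partial_d^2+a(u,d)\,\partial_d+\mathcal A ,
\end{equation}
where $\mathcal A$ is a second order operator that differentiates only in $u$. All coefficients are analytic. We put $\eta=\exp(-\frac12\int_0^da)$.

\begin{Lemma}[Convergent progressing wave]\label{wave}
Let $\beta_j(\theta)$, $j\ge1$, be holomorphic with $|\beta_j|\le C_0^j$ on a common complex neighborhood of $\Theta$. Define $A_0=0$ and
\begin{equation}\label{rec}
A_j=\eta\Big(\beta_j+\frac1{2j}\int_0^d\eta^{-1}\D A_{j-1}\Big),\qquad j\ge1,
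\end{equation}
where the integral is in $d$ at fixed $u$. Then $W(y,\tau)=\sum_{j\ge1}A_j\,(\tau-d)^j$ is analytic near $F(\Theta)\times\{0\}$ and satisfies $W_{\tau\tau}=\D W$.
\end{Lemma}

\begin{proof}
Equation \eqref{rec} gives $j(2\partial_d+a)A_j=\D A_{j-1}$. By \eqref{split},
\[
(\D-\partial_\tau^2)\big(A_j(\tau-d)^j\big)=(\D A_j)(\tau-d)^j-j\big((2\partial_d+a)A_j\big)(\tau-d)^{j-1}.
\]
These terms telescope, so only convergence needs proof.

Center the coordinates $(u,d)$ at a point of $F(\Theta)$, and let $x$ be their sum. Write $f\ll f'$ if the Taylor coefficients of $f'$ dominate the moduli of those of $f$. Put $B_j=A_j/\eta$, $\tilde\D=\eta^{-1}\D\eta$ and $\varphi=(1-x/\rho)^{-1}$. For small $\rho$, Cauchy's estimates give $\beta_j\ll C_0^j\varphi$, and show that each coefficient of $\tilde\D$ is $\ll C(1-x/(2\rho))^{-1}$. Since $(1-x/(2\rho))^{-1}\varphi\ll2\varphi$, there is $C_1$ such that, for all $l\ge1$,
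\[
f\ll\varphi^l\ \Longrightarrow\ \tilde\D f\ll C_1l(l+1)\varphi^{l+2}\ \Longrightarrow\ \int_0^d\tilde\D f\ll C_1\rho\,l\,\varphi^{l+1}.
\]
Let $C_2=C_0+C_1\rho$. Then $B_1=\beta_1\ll C_2\varphi$, and by induction
\[
B_j\ll C_0^j\varphi+\frac{C_1\rho(j-1)}{2j}C_2^{j-1}\varphi^j\ll C_2^j\varphi^j .
\]
Thus $|B_j|\le(2C_2)^j$ on a complex neighborhood of the chosen point that does not depend on $j$. Compactness of $\Theta$ finishes the proof.
\end{proof}

\begin{theorem}[Exact error identity]\label{main}
Let $S\ge k+1$, with real or magnitude data. Every loss with an analytic profile has an exact proxy. To construct it, let $A_j^{\mathrm e}$ and $A_j^{\mathrm o}$ be given by \eqref{rec} with
\[
\beta_j^{\mathrm e}=\frac{b_{j-1}}{j\gamma_{j-1}},\quad \beta_j^{\mathrm o}=\frac{b_j}{\gamma_j}\quad(j\text{ odd}),\qquad \beta_j^{\mathrm e}=\beta_j^{\mathrm o}=0\quad(j\text{ even}).
\]
Set $U=0$ outside a small neighborhood of $F(\Theta)$, and inside it set
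\begin{equation}\label{U}
U=\sum_{j\ge1}\big(jA_j^{\mathrm e}+|d|A_j^{\mathrm o}\big)(-d)^{j-1}.
\end{equation}
In particular, for every regular $g$ and every integer $p\ge1$, there are $r_0>0$ and a function $U_p=(L_g|d|)^p+O(|d|^{p+1})$ of the data such that
\begin{equation}\label{identity}
\E\left|\frac{g(Y)-h(\theta)}{h(\theta)}\right|^p=\E\,U_p(Y)
\end{equation}
for all $\theta\in\Theta$ and all isotropic noise with $|\zeta|\le r_0$.
\end{theorem}

In \eqref{U} and in the expansion of $U_p$, all functions are evaluated at the residual coordinates of the data. The true parameter does not enter.

\begin{proof}
Since $\gamma_j\ge c2^{-j}$, Lemma \ref{wave} applies and gives two waves $W^{\mathrm e}$ and $W^{\mathrm o}$. Compose them and $d$ with $\Pi$, so that they are functions of $x\in\R^n$, and put $\psi=\tau-d$. For both data types, $\psi_\tau=|\nabla_x\psi|=1$. Define
\[
w=\partial_\tau W^{\mathrm e}+\sgn(\psi)\,W^{\mathrm o}.
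\]

The first term solves the wave equation. For the second, write $W^{\mathrm o}=\psi B$ with $B$ analytic. Then $\sgn(\psi)W^{\mathrm o}$ is continuous, and its first derivatives are $\sgn(\psi)$ times those of $W^{\mathrm o}$. Differentiating again gives
\[
(\partial_\tau^2-\nabla^2)\big(\sgn(\psi)W^{\mathrm o}\big)=2\delta(\psi)\,B\,\big(\psi_\tau^2-|\nabla_x\psi|^2\big)=0 .
\]
So $w$ is a continuous distributional solution. By compactness, there is $r_0>0$ such that it is defined near $\{|x-F(\theta)|\le r_0,\ |\tau|\le r_0\}$ for all $\theta\in\Theta$.

At $\tau=0$ we have $w(x,0)=U(\Pi x)$. At $x=F(\theta)$ we have $d=0$ and $A_j=\beta_j(\theta)$, so
\[
w(F(\theta),\tau)=\sum_{j\text{ even}}\frac{b_j(\theta)}{\gamma_j}\tau^j+\sgn(\tau)\sum_{j\text{ odd}}\frac{b_j(\theta)}{\gamma_j}\tau^j=\sum_{j\ge0}\frac{b_j(\theta)}{\gamma_j}|\tau|^j .
\]
After decreasing $r_0$ if necessary, Lemma \ref{asg} yields, for $0\le r\le r_0$,
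\[
\E\,U\big(\Pi(F(\theta)+r\omega)\big)=\sum_j\frac{b_j(\theta)}{\gamma_j}\,r^j\,\E|\omega_1|^j=b(\theta,r).
\]
Averaging over the law of $r=|\zeta|$ proves \eqref{proxy}.

Finally take $\ell=e^p$ and use Lemma \ref{profile}. The term of lowest order in \eqref{U} is $|d|^pA_p^{\mathrm o}$ for odd $p$, and $(p+1)d^pA_{p+1}^{\mathrm e}$ for even $p$. In both cases it equals $\eta L_g^p|d|^p$, and $\eta=1+O(|d|)$.
\end{proof}

Three consequences deserve comment.

1) The leading term of $U_1$ is the residual multiplied by the sensitivity $L_g$ of the estimator. It takes the place of the empirical rule ``bound/2''. The remaining terms correct for the nonlinearity of the model and of the estimator, and for the Rician bias, to all orders.

2) The function $U$ depends only on $F$, the loss and the data type. It can be computed once per protocol, and needs no noise map and no distribution of tissue values.

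3) Other losses are covered. The choice $\ell=h(\theta)$ gives an unbiased estimator of the parameter, which can serve as a reference value. The choices $\ell=g-h$ and $\ell=e^2$ give the bias and the squared error of any network with analytic activations, even one that is not exact on noiseless signals.

\begin{Corollary}[Real error of a scan]\label{cor}
Let $S\ge k+1$. Consider $N$ pixels with arbitrary $\theta_i\in\Theta$ and independent noise $\zeta_i\sim N(0,\sigma_i^2I_n)$, where the $\sigma_i\le\sigma$ are unknown.

(i) For regular $g$, put $\mathcal E_p=N^{-1}\sum_ie(Y_i,\theta_i)^p$. Then
\begin{equation}
\Big\|\frac1N\sum_iU_p(Y_i)-\mathcal E_p\Big\|_{L^2}\le\frac{C\sigma^p}{\sqrt N}+Ce^{-r_0^2/(4\sigma^2)} .
\end{equation}

(ii) Let $\hat T_1,\dots,\hat T_N\in[0,T_{\max}]$ be produced by any method from data independent of $(\zeta_i)$, such as other echoes. Put $\mathcal E=N^{-1}\sum_i(\hat T_i/h(\theta_i)-1)^2$, and let $U^{T}$ be the proxy \eqref{U} of the loss $(T/h(\theta)-1)^2$. Then, conditionally on $(\hat T_i)$,
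\begin{equation}
\Big\|\frac1N\sum_iU^{\hat T_i}(Y_i)-\mathcal E\Big\|_{L^2}\le\frac{C\sigma(\sigma+\sqrt{\mathcal E})}{\sqrt N}+Ce^{-r_0^2/(4\sigma^2)} .
\end{equation}
The constants do not depend on $N$, $\sigma$, $\theta_i$, $\sigma_i$ or $\hat T_i$.
\end{Corollary}

\begin{proof}
Gaussian noise conditioned on $|\zeta_i|\le r_0$ is isotropic. The loss and its proxy are bounded, so their means differ by at most $C\,\mathbb P(|\zeta_i|>r_0)\le C2^{n/2}e^{-r_0^2/(4\sigma^2)}$. By independence, it remains to bound the variance of each difference.

In (i), $|d(Y_i)|\le|\zeta_i|$ for small $\zeta_i$. Hence $|U_p|+e^p\le C|\zeta_i|^p$, and the variance is at most $C\sigma^{2p}$.

In (ii), the profile is $b_0=(T/h-1)^2$. Formula \eqref{U} is linear in the profile, so one neighborhood and one radius serve all $T$. Since $A_2^{\mathrm e}=O(|d|)$, we have $U^T=\eta b_0+O(d^2)$. The function $T/h-1$ is bounded and Lipschitz, so
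\[
|U^T(Y_i)-b_0(\theta_i)|\le C\big(\sqrt{b_0(\theta_i)}\,|\zeta_i|+|\zeta_i|^2\big).
\]
The average variance is therefore at most $C(\sigma^2\mathcal E+\sigma^4)$.
\end{proof}

When the $\sigma_i$ are small and comparable, $\mathcal E_p$ is of order $\sigma^p$, so the first term in (i) is a relative error of order $N^{-1/2}$. Part (ii) includes networks that process the whole image. It corrects the validation experiment of \cite{zhang}, in which a three-echo map is compared with a noisy nine-echo map: the six unused echoes measure the error against the true $T_2$.

\section{Results}
We first show that the spare echo cannot be removed. We then treat the three-echo protocol and multi-parametric models.

\subsection{Necessity of one spare echo}
\begin{theorem}[No error estimate from $k$ echoes]\label{nec}
Let $S=k$ and let $g$ be regular. Then $e^p$ has no exact proxy. Moreover, fix any $\Lambda>1$. For all small $\sigma$, there are two distributions $G_0,G_1$ of the parameter and the Gaussian noise variance, on $\Theta\times[\sigma^2,4\Lambda^2\sigma^2]$, under which $Y$ has the same law, while $\E_{G_1}e\ge\Lambda\,\E_{G_0}e>0$.
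\end{theorem}

\begin{proof}
The set $F(\Theta)$ has interior points. Taking $\zeta=0$ forces a proxy to vanish on $F(\Theta)$. Its mean at an interior point is then zero for small noise, contrary to Lemma \ref{profile}.

For the second claim, identify $\theta$ with $\mu=F(\theta)$, and put $v_0=\sigma^2$, $v_1=4\Lambda^2\sigma^2$. Let $\rho$ be a smooth probability density with compact support in the interior of $F(\Theta)$. Write $\frac12\D^*\rho=\psi^+-\psi^-$, where $\D^*$ is the formal adjoint and $\psi^\pm$ are the positive and negative parts. For bounded measurable $V$, the function $f(\mu,v)=\E_{\mu,v}V(Y)$ solves $\partial_vf=\frac12\D f$. Hence
\[
\int\rho f(\cdot,v_1)+\int_{v_0}^{v_1}\!\!\int\psi^-f=\int\rho f(\cdot,v_0)+\int_{v_0}^{v_1}\!\!\int\psi^+f .
\]
The two sides integrate $f$ against two positive measures. Taking $V=1$ shows that they have the same mass, which is $1+O(\sigma^2)$. Normalize them to get $G_1$ and $G_0$. As $V$ is arbitrary, the laws of $Y$ agree. By Lemma \ref{profile},
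\[
\E_{G_j}e=\sqrt{2v_j/\pi}\int L_g\,\rho+O(\sigma^2),
\]
so the ratio of the mean errors tends to $2\Lambda$.
\end{proof}

\subsection{Three-echo $T_2$ mapping}
Take model \eqref{t2} with three echoes at equal spacing $\Delta$. The noiseless signal $\mu$ is a positive multiple of $m(q)=(1,q,q^2)$, where $q=e^{-\Delta/T_2}$.

\subsubsection{The PINN estimate}\label{pinn}
With continuous collocation on $[0,T]$, the loss of \cite{zhang} is
\[
\mathcal L=\frac{w_D}{T}\int_0^T\Big|\mathcal N'+\frac{\mathcal N}{\hat T_2}\Big|\,dt+\frac{w_S}3\sum_{s=1}^3|\mathcal N(t_s)-y_s| .
\]
Assume $6w_D\le Tw_S$, as holds for $w_D=0.01$, $w_S=1$ and $T=90$ ms. Put $z=e^{-\Delta/\hat T_2}$. By variation of constants, the integral over $[t_s,t_{s+1}]$ is at least $|\mathcal N(t_{s+1})-z\mathcal N(t_s)|$. This value is approached by concentrating the residual near $t_{s+1}$. The triangle inequality then shows that interpolating the data is optimal, so the infimum over smooth $\mathcal N$ is
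\[
\frac{w_D}T\big(|y_2-zy_1|+|y_3-zy_2|\big).
\]
For $y_1>y_2>0$, its only minimizer is $z=y_2/y_1$. This idealized PINN therefore returns the regular estimate $\hat T_2=\Delta/\log(y_1/y_2)$. The noiseless signals satisfy $y_2^2=y_1y_3$, so Theorem \ref{main} gives
\begin{equation}
U_1(y)=\frac{\hat T_2}{\Delta}\sqrt{y_1^{-2}+y_2^{-2}}\;\frac{|y_2^2-y_1y_3|}{\sqrt{y_1^2+4y_2^2+y_3^2}}+O(d^2).
\end{equation}

\subsubsection{A closed form with an explicit radius}
For real data, an unbiased estimate and its error can be read from a single complex number. After $M_0$ is eliminated, the least square loss at decay factor $z$ is $P_y(z)/(1+z^2+z^4)$, where
\begin{equation}
P_y(z)=|y|^2(1+z^2+z^4)-(y_1+y_2z+y_3z^2)^2 .
\end{equation}
Noisy data have no real zero of this loss in general, but they have complex zeros. Let $\mathcal W=\{y:y_2>0,\ y_1>y_3\}$. The distance from $\mu$ to its boundary is $r_*=\min\{\mu_2,(\mu_1-\mu_3)/\sqrt2\}$.

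\begin{theorem}[Complex $T_2$]\label{three}
For $y\in\mathcal W$, the quartic $P_y$ has exactly two roots with positive real part, counted with multiplicity, and they have the form $Q,\bar Q$. Put $Z=-\Delta/\log Q$. For real data and every isotropic noise bounded by some $r<r_*$,
\begin{equation}\label{complex}
\E\re Z=T_2,\qquad \E(\re Z-T_2)^2=\E(\im Z)^2,\qquad \E\log^2\frac{|Z|}{T_2}=\E(\arg Z)^2 .
\end{equation}
\end{theorem}

\begin{proof}
On $\mathcal W$, the leading coefficient $y_1^2+y_2^2$ is positive. If $P_y(is)=0$ with $s$ real, then $(y_1-y_3s^2+iy_2s)^2$ is positive, which forces $s=0$. But $P_y(0)=y_2^2+y_3^2>0$. So the number of roots in the right half-plane is constant on the convex set $\mathcal W$. It equals two, because
\[
P_{m(q)}(z)=(z-q)^2\big((1+q^2)z^2+2qz+1+q^2\big).
\]
By the Cauchy--Schwarz inequality, a positive real root is double, and it occurs only if $y$ is a positive multiple of $m(Q)$. In that case $y_1>y_3$ gives $Q<1$. Thus the two roots are conjugate, and $Z\in\mathbb C\setminus(-\infty,0]$.

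Use the bilinear dot product on $\mathbb C^3$. We have $m(Q)\cdot m(Q)\ne0$. Otherwise $Q=e^{\pm i\pi/3}$ and $y_1/Q+y_2+y_3Q=0$, whose imaginary part gives $y_1=y_3$. So, for $z$ near $Q$, we can define the holomorphic vectors
\[
e_1=\frac{(-z,1,0)}{\sqrt{1+z^2}},\qquad e_2=\frac{m\times e_1}{\sqrt{m\cdot m}},\qquad \xi_\pm=e_1\pm ie_2 .
\]
They satisfy $\xi_\pm\cdot\xi_\pm=0$ and $P_y=(m\cdot m)(y\cdot\xi_+)(y\cdot\xi_-)$. If $Q$ is a simple root, one of the last two factors has a simple zero at $Q$. If $Q$ is double, then $y$ is parallel to $m(Q)$, so both factors vanish and each zero is simple.

In either case, the implicit function theorem gives a local analytic choice $Q(y)$ of one of the two roots, with $y\cdot\xi(Q(y))=0$ for $\xi=\xi_+$ or $\xi=\xi_-$. Differentiation gives
\[
\nabla Q=-\frac{\xi}{y\cdot\xi'},\qquad \nabla^2Q=\frac{2\,\xi\cdot\xi'}{(y\cdot\xi')^2}-\frac{(y\cdot\xi'')\,\xi\cdot\xi}{(y\cdot\xi')^3}.
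\]
Since $\xi\cdot\xi=\xi\cdot\xi'=0$, we get $\nabla Q\cdot\nabla Q=\nabla^2Q=0$. Hence every holomorphic function of $Q$ is harmonic in $y$.

Let $f$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$. Then $\re f(Z)$ does not depend on the choice of root, so it is harmonic on all of $\mathcal W$. The mean value property gives $\E\re f(Z)=f(T_2)$. Now take $f(z)=z$, $(z-T_2)^2$ and $\log^2(z/T_2)$.
\end{proof}

The last identity in \eqref{complex} says that the phase of $Z$ measures the relative error of its modulus. Under Gaussian noise, all three identities hold conditionally on $|\zeta|\le r$. For the spacing $\Delta=30$ ms and the range $T_2\le100$ ms considered in \cite{zhang},
\[
r_*=\mu_2\min\{1,\sqrt2\sinh(\Delta/T_2)\}>0.43\,\mu_2 .
\]
If $\mu_2/\sigma\ge20$, we may take $r=8.6\sigma$, and the excluded event has probability below $10^{-15}$.

\subsection{Multi-parametric models}
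A nonzero sum $\sum_jp_j(t)e^{\lambda_jt}$, with distinct real $\lambda_j$ and real polynomials $p_j$, has fewer than $\sum_j(1+\deg p_j)$ real zeros. Applied to differences of signals and to their parameter derivatives, this verifies the assumptions on $F$ at any $S\ge k$ distinct times in the following models.

1) Relaxation with $J$ compartments, $\sum_{j=1}^JM_je^{-t/T_{2,j}}$, where $M_j>0$ and the $T_{2,j}$ lie in disjoint intervals. Here $2J+1$ echoes are necessary and sufficient for an exact proxy of the error. The target can be any $T_{2,j}$ or, for $J\ge2$, a water fraction $M_1/\sum_jM_j$.

2) Inversion recovery with real data, $A-Be^{-t/T_1}$, where $B>0$. Here four samples are necessary and sufficient.

\section{Discussion}
\subsection{Arbitrary estimators at any noise level}
Corollary \ref{cor}(i) needs a regular estimator, and is informative when $\sigma$ is small compared with $r_0$. Without either condition, one spare echo still determines the real error, although the optimal rate is much slower.

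\begin{theorem}[Optimal rate for arbitrary estimators]\label{any}
Let $S\ge k+1$ and fix $0<v_-\le v_+<\infty$. Consider $N$ independent pixels with arbitrary $\theta_i\in\Theta$ and unknown Gaussian noise variances $v_i\in[v_-,v_+]$. For every pixel-wise estimator $g$, there is a statistic $\tilde{\mathcal E}$ such that, for all large $N$,
\begin{equation}\label{rate}
\sup_{(\theta_i,v_i)}\E\Big|\tilde{\mathcal E}-\frac1N\sum_ie(Y_i,\theta_i)\Big|\le C\,\frac{\log\log N}{\log N},
\end{equation}
with $C$ independent of $g$. For model \eqref{t2} with echo times that are nonnegative integer multiples of a common step, there is a $g$ for which the left side is at least $c\log\log N/\log N$ for every statistic.
\end{theorem}

The upper bound uses the far-field to near-field argument of scattering theory \cite{bush}. The lower bound uses moment matching as in \cite{cailow}.

\begin{proof}
Put $M=\log N/\log\log N$, and rescale so that $\Theta\subset(0,1)^k$. Let $K=\Pi^{-1}(F(\Theta))$, and regard $\theta$ as a function on $K$. The set $\R^n\setminus K$ is connected. For real data, this holds because an embedded closed ball does not separate $\R^S$ \cite[Prop.~2B.1]{hatcher}. For magnitude data, apply the same fact in the open orthant and multiply by the torus of phases; this gives a connected dense subset of $\R^n\setminus K$.

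\emph{Step 1: the statistic.} Let $X_i=Y_i$ for real data. For magnitude data, obtain $X_i$ by attaching independent uniform phases to the entries of $Y_i$. (Averaging the final statistic over these phases does not increase its error.) Then $X_i$ has the law of $\mu_i+\zeta_i$, with $\mu_i$ uniform on $\Pi^{-1}(F(\theta_i))$. Let $G_N$ be the average of the laws of $(\mu_i,v_i)$. For a measure $G$ on $K\times[v_-,v_+]$, put
\[
\phi_G(\xi)=\int e^{i\xi\cdot\mu-v|\xi|^2/2}\,dG .
\]
Choose a probability measure $\hat G$ that minimizes, to within $1/N$, the $L^2(|\xi|\le2)$ distance from $\phi_{\hat G}$ to the empirical characteristic function of the $X_i$. Set
\[
\tilde{\mathcal E}=\int\mathcal R\,d\hat G,\qquad \mathcal R(\theta,v)=\E_{\theta,v}\,e(Y,\theta),\qquad \nu=\hat G-G_N .
\]
Then $\E\|\phi_\nu\|_{L^2}^2\le C/N$, so $\|\phi_\nu\|^2_{L^2}\le N^{-1/2}$ outside an event of probability $CN^{-1/2}$. Since $\phi_\nu$ is uniformly Lipschitz, this implies
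\begin{equation}\label{small}
\sup_{|\xi|\le2}|\phi_\nu(\xi)|\le\varepsilon:=CN^{-1/(2n+4)} .
\end{equation}
The average real error is bounded, with mean $\int\mathcal R\,dG_N$ and variance $O(1/N)$. It therefore suffices to deduce $|\int\mathcal R\,d\nu|\le C/M$ from \eqref{small}.

\emph{Step 2: a small radiated field.} For $1\le\kappa\le2$, let $\nu_\kappa$ be the marginal of $e^{-\kappa^2v/2}\nu$ on $K$. Its Fourier transform on the sphere $|\xi|=\kappa$ is $\phi_\nu$. Let $\Phi$ be the convolution of $\nu_\kappa$ with the outgoing Helmholtz fundamental solution, so that $(\nabla^2+\kappa^2)\Phi=-\nu_\kappa$.

Let $K\subset\{|x|\le R\}$, let $\lambda=n/2-1$, and let $\mathcal P_l$ be the reproducing kernel of the spherical harmonics of degree $l$. Put
\[
a_l(\omega)=\int|\mu|^{-\lambda}J_{l+\lambda}(\kappa|\mu|)\,\mathcal P_l(\omega,\mu/|\mu|)\,d\nu_\kappa(\mu).
\]
Gegenbauer's addition theorems \cite[Ch.~XI]{watson} give, for $s>R$,
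\[
\phi_\nu(\kappa\omega)=\frac{(2\pi)^{n/2}}{\kappa^\lambda}\sum_li^la_l(\omega),\qquad
\Phi(s\omega)=\frac{i\pi}{2s^\lambda}\sum_lH^{(1)}_{l+\lambda}(\kappa s)\,a_l(\omega).
\]
For $\alpha\ge0$ we have $|J_\alpha(x)|\le(x/2)^\alpha/\Gamma(\alpha+1)$. Also $|H_\alpha^{(1)}(x)|\le C\,\Gamma(\alpha+1)(2/x)^\alpha$ for $x$ in a compact subset of $(0,\infty)$. So for $2R\le s\le3R$, the $l$th term of $\Phi(s\,\cdot)$ has $L^2$ norm at most
\[
C\min\big\{\varepsilon\,C^l\,\Gamma(l+\lambda+1),\ (1+l)^n2^{-l}\big\}.
\]
Use the first bound for $l\le M/(4n+8)$ and the second for larger $l$. The $L^2$ norm of $\Phi$ on the shell $2R\le|x|\le3R$ is then at most $Ce^{-cM}$.

Off $K$, the function $\Phi$ is locally bounded, uniformly in $\nu$ and $\kappa$. Moreover, $e^{\kappa x_0}\Phi(x)$ is harmonic there in the $n+1$ variables $(x_0,x)$. Apply the three-balls inequality along finite chains of balls in the connected complement of $K$. For each fixed compact $K'\subset\R^n\setminus K$, it gives
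\begin{equation}\label{field}
\sup_{K'}|\Phi|\le Ce^{-cM}.
\end{equation}

\emph{Step 3: use of the spare echo.} For $j\in\mathbb Z^k$, solve $(\D+\kappa^2)V=0$ in the coordinates of Definition \ref{coord}, with $V=e^{ij\cdot\theta}$ and $\partial_dV=0$ on $d=0$. The problem is linear, and its data are majorized by $e^{C|j|}$ times a fixed series. By the Cauchy--Kovalevskaya theorem, $V$ exists on a neighborhood of $F(\Theta)$ independent of $j$ and $\kappa$, with $|V|+|\nabla V|\le Ce^{C|j|}$.

Let $\chi$ be a fixed smooth cutoff that equals one near $K$ and is supported where $V\circ\Pi$ is defined. Then $(\nabla^2+\kappa^2)(\chi\,V\circ\Pi)$ is supported in $\operatorname{supp}\nabla\chi$. By \eqref{field},
\begin{equation}\label{modes}
\Big|\int e^{ij\cdot\theta-\kappa^2v/2}\,d\nu\Big|=\Big|\int\Phi\,(\nabla^2+\kappa^2)(\chi\,V\circ\Pi)\,dx\Big|\le Ce^{C|j|-cM}.
\end{equation}

\emph{Step 4: the error function.} Differentiating the Gaussian density shows that each $v$-derivative of $\mathcal R$ is bounded and Lipschitz in $\theta$. The bounds are locally uniform in $v>0$ and independent of $g$. Multiply $e^v\mathcal R$ by a smooth cutoff in $v$ and apply Fourier inversion. For $v\in[v_-,v_+]$ this gives
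\begin{equation}\label{fourier}
\mathcal R(\theta,v)=\int_\R\mathcal R_s(\theta)e^{-(1+is)v}\,ds,\qquad \|\mathcal R_s\|_{\mathrm{Lip}}\le C(1+s^2)^{-2},
\end{equation}
where the Lipschitz norm includes the supremum norm.

Let $\|f\|_{\mathrm{Lip}}\le1$ on $\Theta$, and extend $f$ to a periodic Lipschitz function. Jackson's theorem gives a trigonometric polynomial $f_M$ of degree at most $c'M$ with $|f-f_M|\le C/M$. The entire function $I(z)=\int f_Me^{-zv}d\nu$ is bounded by $C$ on $\re z\ge0$. If $c'$ is small, \eqref{modes} bounds it by $Ce^{-cM}$ on $[1/2,2]$.

In the right half-plane slit along this segment, the harmonic measure of the slit at $1+is$ is at least $c/(1+s^2)$. This follows by comparison with $\log|(z+1)/(z-1)|$ outside a small disc about $1$. The two-constants theorem gives
\[
|I(1+is)|\le Ce^{-cM/(1+s^2)}\le C(1+s^2)/M .
\]
The final bound also holds with $f$ in place of $f_M$. Integrating in \eqref{fourier} gives $|\int\mathcal R\,d\nu|\le C/M$, which proves \eqref{rate}.

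\emph{Step 5: the lower bound.} Let $t_s=j_s\Delta$. Fix $M_0$ and $v$, and let $q=e^{-\Delta/T_2}$ range over an admissible interval with center $q_*$. Let $g$ be the constant $-\Delta/\log q_*$. Then $e$ is $|q-q_*|$ times a positive analytic function of $q$. By Bernstein's theorem, polynomials of degree $l$ approximate $|q-q_*|$ no better than $c/l$. The same holds for $e$, because the reciprocal of the analytic factor is approximated at a geometric rate.

Put $M'=\lceil5M\rceil$. By the Hahn--Banach theorem, there are laws $\rho_0,\rho_1$ of $q$ with equal moments up to order $M'\max_sj_s$, under which the means of $e$ differ by at least $c/M$. The vector $F=M_0(q^{j_s})_s$ then has equal moments up to order $M'$. Let $p_0,p_1$ be the corresponding densities of $F+\zeta$, and let $p_\zeta$ be the density of $\zeta$. For large $N$,
\[
\int\frac{(p_0-p_1)^2}{p_\zeta}=\iint e^{F(q)\cdot F(q')/v}\,d(\rho_0-\rho_1)^{\otimes2}\le4\sum_{l>M'}\frac{C^l}{l!}\le N^{-4}.
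\]
Draw the pixels independently from $\rho_0$ or from $\rho_1$. The two laws of the whole scan are within $1/N$ in total variation, also after applying $\Pi$. The average real errors concentrate within $O(N^{-1/2})$ of two values that are at least $c/M$ apart. Every statistic therefore has mean error at least $c/M$, with a smaller $c$, under one of the two laws.
\end{proof}

\subsection{Extension and limits of the theory}
Theorem \ref{main} uses the Bloch equation only through the assumptions on $F$. It applies equally to any differential equation whose sampled solution satisfies them.

The results have three limitations. First, \eqref{identity} is an identity of means. It measures the error over a region or a cohort, and does not reveal the realized error of one pixel. Second, the signal model must be correct and the noise isotropic; motion and partial volume effects are not covered. Third, we have evaluated the radius only in Theorem \ref{three}, and it may be small for ill-conditioned models. No numerical or clinical experiments are reported here.

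\section{Conclusion}
We proved that one echo beyond the number of unknown parameters is necessary and sufficient to measure the real error of a quantitative map without ground truth or knowledge of the noise level. For regular estimators, an explicit function of the data has the same mean as the error, and its average over a scan is root-$N$ accurate up to an exponentially small term. For three-echo $T_2$ mapping, a complex zero of the least square loss gives both an unbiased estimate and its mean squared error. For arbitrary pixel-wise estimators, the error is still determined by the scan, at a logarithmic rate that cannot be improved in general.

\end{document}
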